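\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\intr}{\mathrm{int}}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}
\newcommand{\step}[1]{\par\vspace*{1ex}\noindent\emph{#1}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\allowdisplaybreaks

\begin{document}

\title{A short convergence proof for cooperative distributionally robust optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the projected saddle-point dynamics with which Cherukuri and Cort\'es solve a Wasserstein distributionally robust problem over a network. We give a short, elementary proof of their main theorem: every trajectory converges to a saddle point of the augmented Lagrangian, and the primal part of the limit is an optimizer. The argument follows a single trajectory. Its velocity in the ascent variables tends to zero. Its velocity in the descent variables then cannot stay away from zero, for otherwise the Lagrangian would be unbounded below along the trajectory. Hence some cluster point is a saddle point, and convergence follows. No invariance principle, duality theorem, or min-max theorem is needed. Finally, we note that the same proof works under weaker hypotheses.
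\end{abstract}

\section{Introduction}\label{sec:intro}

Distributionally robust optimization selects the decision that performs best against all distributions near the empirical one~\cite{EK}. Cherukuri and Cort\'es~\cite{CC} treat the case where the samples are held by agents who do not share them. Their algorithm is the projected saddle-point dynamics of an augmented Lagrangian, and their main result~\cite[Theorem VI.2]{CC} is its convergence to an optimizer. The analysis faces two obstacles. The Lagrangian is neither strictly convex in its descent variables nor strictly concave in its ascent variables, so oscillations must be ruled out. Also, the projection makes the vector field discontinuous. Our purpose is to handle both by elementary means.

\emph{Literature review:} The use of the distance to a saddle point as a Lyapunov function goes back to~\cite{AHU}. The usual next step is to invoke an invariance principle and identify the largest invariant set on which this distance does not decrease, see e.g.,~\cite{CGC,CMC}. The proof in~\cite{CC} takes this route, with the principle of~\cite{BC} for discontinuous systems. So does~\cite{ZWYH}, which is closely related: it studies projected dynamics for an augmented Lagrangian that is linear in all ascent variables and has a locally Lipschitz gradient. The work~\cite{HOBD} gives a similar treatment of inequality constraints. The monotone operator approach of~\cite{Goebel} yields convergence under strict convexity or concavity. The criterion in~\cite[Theorem 7]{YLM} replaces strictness by an observability condition, which is again a statement about invariant sets. It also assumes a Lipschitz gradient and polyhedral constraints. In~\cite{CC}, by contrast, the cost is only continuously differentiable, and the constraint set for least-squares problems is not a polyhedron.

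The individual ingredients of our proof are known. We keep the augmentation term in the distance estimate as in~\cite[Proposition 3]{ZWYH}. Barbalat's lemma is a standard substitute for invariance principles~\cite{Khalil}, and integral estimates are used for a different primal-dual system in~\cite{BCL}. The variation of the saddle function along solutions \emph{inside the invariant set} is exploited in~\cite[Proposition 4.1]{CGC} and in~\cite{CC}. The passage from one cluster point to convergence is the finite-dimensional form of Opial's argument~\cite{Opial}.

\emph{Statement of contributions:} Our first contribution is a self-contained proof of~\cite[Theorem VI.2]{CC} at full strength. Its key step is to differentiate the Lagrangian along the \emph{original} trajectory, after showing that the ascent velocity tends to zero. This produces a saddle point among the cluster points, so invariant sets never have to be introduced. Optimality of the limit then takes one chain of inequalities. Our second contribution, a by-product, is a relaxation of the hypotheses. The min-max interchange condition of~\cite{CC} is not needed, strong concavity can be weakened to uniqueness of a maximizer, and convergence to a saddle point does not require an interior one.

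\section{Preliminaries}\label{sec:prelims}

We collect here the notation and the elementary facts on which the proof rests.

\subsubsection{Notation}
We write $[n]:=\{1,\dots,n\}$. The Euclidean norm and the induced matrix norm are $\norm{\cdot}$, the concatenation of vectors is $(u;w)$, the identity matrix is $\mathsf{I}_d$, the Kronecker product is $\otimes$, and the interior of a set $\CC$ is $\intr(\CC)$.

\subsubsection{Convex analysis}
Let $\CC\subset\real^r$ be closed and convex, and let $\Phi:\real^r\times\real^s\to\real$ be continuously differentiable. We call $\Phi$ \emph{convex-concave} on $\CC\times\real^s$ if, on this set, it is convex in its first argument and concave in its second. A \emph{saddle point} over $\CC\times\real^s$ is a point $(\bar y,\bar\zeta)$ of this set with
\begin{align*}
\Phi(\bar y,\zeta)\le\Phi(\bar y,\bar\zeta)\le\Phi(y,\bar\zeta),\quad\forall (y,\zeta)\in\CC\times\real^s.
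\end{align*}
For convex-concave $\Phi$, this is equivalent to the first-order conditions
\begin{align}\label{eq:first-order}
\nabla_\zeta\Phi(\bar y,\bar\zeta)=0,\quad
\nabla_y\Phi(\bar y,\bar\zeta)^\top(u-\bar y)\ge0,\ \ \forall u\in\CC.
\end{align}
A function $\psi:\real^s\to\real$ is \emph{strongly concave} if $\psi+c\norm{\cdot}^2$ is concave for some $c>0$. Its maximizer $\xi^*$ then satisfies $\psi(\xi)-\psi(\xi^*)\le-c\norm{\xi-\xi^*}^2$ for all $\xi$.

\subsubsection{Projected dynamical systems}
Let $\proj_\CC$ be the nearest-point map onto $\CC$. For $y\in\CC$ and $v\in\real^r$, set
\begin{align*}
\Pi_\CC(y,v):=\lim_{\delta\to0^+}\frac{y_\delta-y}{\delta},\qquad y_\delta:=\proj_\CC(y+\delta v).
\end{align*}
The nearest point satisfies $(y_\delta-y-\delta v)^\top(u-y_\delta)\ge0$ for all $u\in\CC$. Dividing by $\delta$ and letting $\delta\to0^+$ gives
\begin{align}\label{eq:proj}
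(\Pi_\CC(y,v)-v)^\top(u-y)\ge0,\quad\forall u\in\CC.
\end{align}
As in~\cite{CC}, solutions are understood in the sense of Carath\'eodory: a \emph{trajectory} is a locally absolutely continuous curve on $[0,\infty)$ that satisfies the differential equation almost everywhere. We call a time $t>0$ \emph{regular} if the derivative exists and the equation holds at~$t$.

\begin{lemma}\longthmtitle{Barbalat's lemma~\cite[Lemma 8.2]{Khalil}}\label{le:barbalat}
If $w:[0,\infty)\to\real^q$ is uniformly continuous and $\int_0^Tw(t)\,dt$ has a finite limit as $T\to\infty$, then $w(t)\to0$ as $t\to\infty$.
\end{lemma}
\begin{proof}
For small $h>0$, the average $\frac1h\int_t^{t+h}w$ is close to $w(t)$, uniformly in $t$. For fixed $h$, this average tends to zero as $t\to\infty$.
\end{proof}

\section{Problem statement}\label{sec:problem}

We recall the setting of~\cite{CC} in compact notation. A group of $n$ agents communicates over an undirected weighted graph, whose Laplacian $\Lap$ is symmetric and positive semidefinite. The cost $f:\real^d\times\real^m\to\real$ is continuously differentiable, and convex in its first argument. For $k\in[N]$, the sample $\widehat\xi^{\,k}\in\real^m$ belongs to agent $v_k\in[n]$, and
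\begin{align*}
g_k(x,\lambda,\omega):=f(x,\omega)-\lambda\norm{\omega-\widehat\xi^{\,k}}^2.
\end{align*}
Agent $i$ has decision variables $x^i\in\real^d$ and $\lambda^i\in\real$. With $r:=nd+n$, let
\begin{align*}
y&:=(x^1;\dots;x^n;\lambda^1;\dots;\lambda^n)\in\real^r,\\
\xi&:=(\xi^1;\dots;\xi^N)\in\real^{mN}.
\end{align*}
Given the radius $\epsilon$ of the Wasserstein ball, define
\begin{align*}
G(y,\xi):=\frac{\epsilon^2}{n}\sum_{i=1}^n\lambda^i+\frac1N\sum_{k=1}^Ng_k(x^{v_k},\lambda^{v_k},\xi^k).
\end{align*}
For each $\xi$, the function $G(\cdot,\xi)$ is convex on all of $\real^r$. The block-diagonal matrix $M:=\operatorname{diag}(\Lap\otimes\mathsf{I}_d,\Lap)$ is symmetric and positive semidefinite. The distributed problem~\cite[(12)]{CC} is
\begin{align}\label{eq:opt}
\begin{split}
\min_{y\in\real^{nd}\times\real^n_{\ge0}}\quad&F(y):=\sup_{\xi\in\real^{mN}}G(y,\xi)\\
\text{subject to}\quad&My=0.
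\end{split}
\end{align}
On a connected graph, the constraint says that the agents agree.

Let $p\in\real^r$ be the multiplier of this constraint, and write $\zeta:=(p;\xi)$ and $z:=(y;\zeta)$. The augmented Lagrangian is
\begin{align}\label{eq:lag}
\Phi(y,\zeta):=G(y,\xi)+p^\top My+\tfrac12y^\top My.
\end{align}
In the notation of~\cite{CC}, $\Phi=\tilde L_{\mathrm{aug}}$, $y=(x_{\mathrm v};\lambda_{\mathrm v})$, and $p=(\eta;\nu)$. Given a closed convex set $\CC\subset\real^{nd}\times\real^n_{\ge0}$, the algorithm is the following dynamics on $\ZZ:=\CC\times\real^{r+mN}$:
\begin{align}\label{eq:dyn}
\dot y=\Pi_\CC\bigl(y,-\nabla_y\Phi(z)\bigr),\qquad\dot\zeta=\nabla_\zeta\Phi(z).
\end{align}
Our goal is to show that~\eqref{eq:dyn} solves~\eqref{eq:opt}.

\section{Convergence analysis}\label{sec:convergence}

The next result contains~\cite[Theorem VI.2]{CC}. The conclusion is the same, and the hypotheses are a subset of those made there. In particular, conditions (i) and (iii) of~\cite[Proposition V.5]{CC} are omitted.

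\begin{theorem}\longthmtitle{Convergence to a saddle point and optimality of the limit}\label{th:main}
Let $\Phi$ be convex-concave on $\ZZ$. Suppose it has a saddle point $z^*=(y^*;p^*;\xi^*)$ over $\ZZ$ such that
\begin{enumerate}
\item $y^*\in\intr(\CC)$;
\item $g_k((x^*)^{v_k},(\lambda^*)^{v_k},\cdot)$ is strongly concave for each $k\in[N]$.
\end{enumerate}
Then every trajectory of~\eqref{eq:dyn} that starts in $\ZZ$ stays in $\ZZ$ and converges to a saddle point $(\bar y;\bar\zeta)$ of $\Phi$ over $\ZZ$. Moreover, $\bar y$ is an optimizer of~\eqref{eq:opt}.
\end{theorem}

\begin{proof}
Fix a trajectory $z(\cdot)$. The right-hand side of~\eqref{eq:dyn} is defined only on $\ZZ$, so $z(t)\in\ZZ$ at regular times, and hence at all times because $\ZZ$ is closed. All derivatives below are taken at regular times. By~\eqref{eq:proj},
\begin{align}\label{eq:vi}
(\dot y+\nabla_y\Phi(z))^\top(u-y)\ge0,\quad\forall u\in\CC.
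\end{align}
Take $u=y(t\pm h)$, divide by $h$, and let $h\to0^+$. The two signs give opposite inequalities, so
\begin{align}\label{eq:orth}
\nabla_y\Phi(z)^\top\dot y=-\norm{\dot y}^2.
\end{align}

\step{The distance to any saddle point is nonincreasing.}
Let $z'=(y';\zeta')$ be any saddle point. Then $My'=\nabla_p\Phi(z')=0$, so $(y'-y)^\top M(y'-y)=y^\top My$. Using~\eqref{eq:vi} and then the fact that $\Phi(\cdot,\zeta)$ is a convex function plus $\frac12y^\top My$, we get
\begin{align*}
(y-y')^\top\dot y&\le\nabla_y\Phi(z)^\top(y'-y)\\
&\le\Phi(y',\zeta)-\Phi(z)-\tfrac12y^\top My.
\end{align*}
Concavity in $\zeta$ and the saddle property of $z'$ give
\begin{align*}
(\zeta-\zeta')^\top\dot\zeta\le\Phi(z)-\Phi(y,\zeta')\le\Phi(z)-\Phi(z').
\end{align*}
Adding the two bounds, we obtain
\begin{align}\label{eq:distance}
\frac{d}{dt}\tfrac12\norm{z-z'}^2\le\Phi(y',\zeta)-\Phi(z')-\tfrac12y^\top My\le0.
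\end{align}
With $z'=z^*$, this shows that the trajectory is bounded. It is also Lipschitz, since $\norm{\dot z}\le\norm{\nabla\Phi(z)}$ by~\eqref{eq:dyn} and~\eqref{eq:orth}. Thus every continuous function of $z(t)$ is uniformly continuous in~$t$.

\step{The ascent velocity tends to zero.}
Since $My^*=0$, we have $\Phi(y^*,\zeta)=G(y^*,\xi)$. As a function of $\xi$, this is strongly concave by (ii), and it is maximized at $\xi^*$. Hence $\Phi(y^*,\zeta)-\Phi(z^*)\le-c\norm{\xi-\xi^*}^2$ for some $c>0$. Integrating~\eqref{eq:distance} with $z'=z^*$ yields
\begin{align}\label{eq:integral}
\int_0^\infty\Bigl(c\norm{\xi-\xi^*}^2+\tfrac12y^\top My\Bigr)dt<\infty.
\end{align}
By Lemma~\ref{le:barbalat}, the integrand tends to zero. Therefore $\xi\to\xi^*$ and, as $\norm{My}^2\le\norm{M}\,y^\top My$, also $\nabla_p\Phi(z)=My\to0$. Now $\int_0^T\nabla_\xi\Phi(z)\,dt=\xi(T)-\xi(0)$ has a finite limit, so the same lemma gives $\nabla_\xi\Phi(z)\to0$. Altogether,
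\begin{align}\label{eq:ascent}
\nabla_\zeta\Phi(z(t))\to0\quad\text{as }t\to\infty.
\end{align}

\step{Some cluster point is a saddle point.}
By the chain rule and~\eqref{eq:orth},
\begin{align}\label{eq:energy}
\frac{d}{dt}\Phi(z)=\norm{\nabla_\zeta\Phi(z)}^2-\norm{\dot y}^2.
\end{align}
If $\norm{\dot y}$ stayed above a positive constant at all large regular times, then~\eqref{eq:ascent} and~\eqref{eq:energy} would force $\Phi(z(t))\to-\infty$. This is impossible on a bounded trajectory. So there are regular times $t_j\to\infty$ with $\dot y(t_j)\to0$. Along a subsequence, $z(t_j)\to\bar z=(\bar y;\bar\zeta)\in\ZZ$. Passing to the limit along these times in~\eqref{eq:ascent} and~\eqref{eq:vi} gives~\eqref{eq:first-order}, so $\bar z$ is a saddle point. By~\eqref{eq:distance}, $\norm{z(t)-\bar z}$ is nonincreasing. It tends to zero along the times $t_j$, and therefore $z(t)\to\bar z$.

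\step{The limit is optimal.}
The point $\bar y\in\CC$ is feasible for~\eqref{eq:opt} because $M\bar y=0$. For every feasible $u$,~\eqref{eq:lag} gives $F(u)=\sup_\zeta\Phi(u,\zeta)$. Write $\zeta^*=(p^*;\xi^*)$. By (i), $y^*$ is a local minimizer of the convex function $\Phi(\cdot,\zeta^*)$ on $\real^r$, and hence a global one. Combining this with the saddle properties of $\bar z$ and $z^*$, we get, for every feasible~$u$,
\begin{align*}
F(\bar y)=\Phi(\bar z)\le\Phi(y^*,\bar\zeta)\le\Phi(z^*)\le\Phi(u,\zeta^*)\le F(u).
\end{align*}
Thus $\bar y$ is an optimizer of~\eqref{eq:opt}.
\end{proof}

\begin{remark}\longthmtitle{Comparison with the invariance approach}
{\rm The invariance principle used in~\cite{CC,ZWYH,YLM} requires uniqueness of solutions and invariance of omega-limit sets for a discontinuous system. One must then describe the zero set of the Lie derivative and study the dynamics restricted to it. These steps are absent above: Lemma~\ref{le:barbalat} and the identity~\eqref{eq:energy} take their place. In addition, the last term of~\eqref{eq:distance} replaces the computation by which~\cite{CC} derives agreement on the invariant set. The final chain of inequalities replaces the duality and min-max results~\cite[Lemmas V.3 and V.4, Proposition V.5]{CC}.
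\oprocend}
\end{remark}

\begin{remark}\longthmtitle{Weaker hypotheses}
{\rm Hypothesis (i) enters only in the last step of the proof. Without it, the final chain still holds for every feasible $u\in\CC$. So (i) can be replaced by the requirement that $\CC$ contain an optimizer of~\eqref{eq:opt}.

Hypothesis (ii) can be replaced by the requirement that $\xi^*$ be the only maximizer of $G(y^*,\cdot)$. Indeed,~\eqref{eq:integral} then holds with $G(y^*,\xi^*)-G(y^*,\xi)\ge0$ in place of $c\norm{\xi-\xi^*}^2$, and this difference tends to zero by Lemma~\ref{le:barbalat}. Every cluster point of the bounded curve $\xi(\cdot)$ is thus a maximizer, so $\xi\to\xi^*$. The rest of the proof is unchanged.

In this relaxed form of the theorem, uniqueness of the maximizer cannot be omitted. Take $n=N=d=m=1$, $\Lap=0$, $\epsilon=1$, $\widehat\xi^{\,1}=0$, $f(x,\omega)=x\omega$, and $\CC=\real\times\real_{\ge0}$. The origin is a saddle point of $\Phi=x\xi+\lambda(1-\xi^2)$, and $y=0$ is an optimizer. Yet $(x,\lambda,p,\xi)=(\cos t,0,0,\sin t)$ is a periodic trajectory.
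\oprocend}
\end{remark}

\begin{remark}\longthmtitle{Existence of trajectories}
{\rm Theorem~\ref{th:main}, like its counterpart in~\cite{CC}, is a statement about given trajectories. Their existence is classical and plays no role in the proof, but we record it for completeness. Let $T$ be continuous and monotone on a nonempty closed convex set $\ZZ$ with normal cone map $N_\ZZ$. Then $T+N_\ZZ$ is maximal monotone~\cite[Theorem 3]{Rock}. By~\cite[Theorem 3.1]{Brezis}, each point of $\ZZ$ is therefore the initial value of a unique Lipschitz curve $z:[0,\infty)\to\ZZ$ whose derivative is, almost everywhere, the least-norm element of $-T(z)-N_\ZZ(z)$. This element is $\Pi_\ZZ(z,-T(z))$, see e.g.,~\cite{BDLA}. The dynamics~\eqref{eq:dyn} is the case $T=(\nabla_y\Phi;-\nabla_\zeta\Phi)$, which is monotone on $\ZZ$ because $\Phi$ is convex-concave there.
\oprocend}
\end{remark}

\section{Conclusions}\label{sec:conclusions}

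We have proved the convergence theorem of Cherukuri and Cort\'es by differentiating two functions along one trajectory. The distance to a saddle point gives boundedness and, through Barbalat's lemma, a vanishing ascent velocity. The Lagrangian then supplies a cluster point that is a saddle point. The argument needs only a continuous gradient and a closed convex constraint set, and it shows that several of the original hypotheses can be dropped or relaxed.

\end{document}
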